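# Calibrating PAC-Bayesian Bounds with Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian bound for the Gibbs algorithm is governed by the area under the curve of training error against inverse temperature. A second curve, obtained from random labels, has been used heuristically to calibrate this bound, with close predictions of the test error. This paper shows that the heuristic can fail and gives a rigorous calibration, in which the second area is subtracted from the first. We determine the optimal bound of this form for every bounded loss and every randomization of the labels, without assumptions on data or prior. For the square loss and a class of wide, fully trained networks on Gaussian inputs we determine the optimal bound explicitly, for arbitrary labels. If the posterior is concentrated, for example by a logarithmic Sobolev inequality, this bound converges to the test error.

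## 1 Introduction

A model that can fit random labels has a training error which says little about its test error. Maurer, Mirzaei and Pontil (2026) recover the missing information, for the Gibbs algorithm, from the training errors at higher temperatures. Their integral $A$ over the inverse temperature controls the complexity term of the PAC-Bayesian theorem. In experiments these authors also measure the area $\bar A$ for random labels, and rescale the complexity term until the bound on random labels is just correct. The resulting bounds on true labels are remarkably tight. Whether such a calibration is valid, and why it should be tight, is left open.

We address both questions, with the following contributions:

- We prove a PAC-Bayesian inequality in which $\bar A$ is subtracted from the complexity term. It holds for all priors, posteriors and data distributions, and its leading term is optimal. Calibration by rescaling can underestimate the test error by an arbitrarily large factor.
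- For the square loss we prove a stronger, explicit and again optimal inequality, which applies to wide networks with trained hidden layers on Gaussian inputs. It needs no convexity, no model of the labels, and no relation between dimension and sample size.
- Under a concentration condition on the posterior, a small amount of label noise makes the second bound asymptotically equal to the test error.

The idea is to sort the hypotheses by their true error and to ask how much the area of each class can grow when labels are randomized. Hypotheses which predict well lose much by the randomization, while those which merely memorize lose little. As an illustration, take the 0-1 loss and measure both areas up to the same inverse temperature $\beta$. With $n$ examples, a draw $h$ from the Gibbs posterior then satisfies, with high probability,

$$L(h)\le \frac{A+(\beta/2-\bar A)}{\beta/2}+O\Big(\sqrt{\tfrac{\ln n}{n}}+\tfrac1\beta\Big).$$

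If the random-label curve stays near $1/2$ on most of the interval, the main term is close to $A/\bar A$. The bound can be informative even when $A\gg n$. In both of our inequalities the worst case is a prior which treats all inputs independently. In short:

*A calibration is valid for every model if it is valid for look-up tables.*

After the related literature we define calibrated bounds, treat arbitrary data, and then turn to wide networks, exactness and stability. The longer proofs are in the appendix.

### 1.1 Related literature

PAC-Bayesian bounds go back to McAllester (1999). The localization method of Catoni (2007) already subtracts a log-partition function, computed on the same labels at an inverse temperature below $n$. Related data-dependent priors appear in Dziugaite and Roy (2018) and Rivasplata et al. (2020). Random labels underlie Rademacher complexity (Bartlett and Mendelson, 2002) and the bounds of Garg et al. (2021). Our Corollary 3.3 is close in spirit to these two works.

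Exact relations between training and test error begin with generalized cross-validation (Craven and Wahba, 1979). They include the equations of state of Watanabe (2010) in fixed dimension and the estimates of Bellec (2020) for convex penalties and Gaussian design. Ye (1998) measures degrees of freedom by perturbing labels. Barbier et al. (2021) compute the error of log-concave posteriors with a Gaussian prior. A relation of this type is a step in our proofs. Our contribution is the inequality between two areas, which holds for every prior.

Gaussian comparison gives bounds without convexity (Koehler et al., 2021), and Camilli et al. (2026) bound the free energy of single-layer networks with arbitrary spherical priors. These bounds involve auxiliary problems defined by the input distribution, whereas ours are computed from training errors.

We use the argument of Ghirlanda and Guerra (1998), as presented by Panchenko (2013), and the Hamilton–Jacobi view of free energies (Mourrat, 2021). The passage to non-Gaussian models builds on the replacement method of Hu and Lu (2023) and Montanari and Saeed (2022).

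## 2 The calibrated PAC-Bayesian bound

The sample $\mathbf z$ consists of $n$ independent examples $z_i=(x_i,y_i)$ with law $\mu$. The randomized sample $\bar{\mathbf z}$ is obtained by passing each label independently through a fixed Markov kernel. The hypothesis space $\mathcal H$ carries a prior $\pi$, and $\hat L(h,\mathbf z)=\frac1n\sum_i\ell(h,z_i)$ for a loss $\ell\ge0$. The true error is $L(h)=\mathbb E\,\ell_0(h,z)$, where $\ell_0$ may differ from $\ell$. All functions are assumed measurable.

The Gibbs posterior $G_\beta(\mathbf z)$ has density $e^{-\beta\hat L(h,\mathbf z)}/Z_\beta(\mathbf z)$ with respect to $\pi$. Differentiating $\ln Z_\beta$ gives the representation used by Maurer et al. (2026),

$$A:=\int_0^\beta\mathbb E_{h\sim G_\gamma(\mathbf z)}\hat L(h,\mathbf z)\,d\gamma=-\ln Z_\beta(\mathbf z).$$

Likewise $\bar A=-\ln Z_{\bar\beta}(\bar{\mathbf z})$ is the area for the randomized sample up to a second inverse temperature $\bar\beta$. We look for functions $\Psi$ and small $\epsilon$ such that, with high probability in $(\mathbf z,\bar{\mathbf z})$,

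$$\mathbb E_{h\sim G_\beta(\mathbf z)}\big[e^{n\Psi(L(h))}\big]\le e^{A-\bar A+n\epsilon}.\tag{1}$$

**Lemma 2.1.** *Suppose that (1) holds. Then*

*(i) every probability measure $\nu$ on $\mathcal H$ satisfies*
$$\mathbb E_\nu\Psi(L)\le\frac{\beta\,\mathbb E_\nu\hat L+\mathrm{KL}(\nu,\pi)-\bar A}{n}+\epsilon;$$

*(ii) with probability at least $1-\delta$ in $h\sim G_\beta(\mathbf z)$,*
$$\Psi(L(h))\le\frac{A-\bar A+\ln(1/\delta)}{n}+\epsilon.$$

*Proof.* Part (i) is the Donsker–Varadhan inequality combined with $\mathrm{KL}(\nu,G_\beta)=\mathrm{KL}(\nu,\pi)+\beta\mathbb E_\nu\hat L-A$. Part (ii) is Markov's inequality. ∎

For $\bar\beta=0$ we have $\bar A=0$, and these are ordinary PAC-Bayesian bounds.

## 3 Bounds for arbitrary data

In this section $\ell$ and $\ell_0$ have values in $[0,1]$. Put $b=\beta/n$ and $\bar b=\bar\beta/n$. For a probability measure $p$ on $\mathcal H$ and an example $z$, let

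$$\Delta(p,z)=-\ln\mathbb E_{h\sim p}e^{-b\ell(h,z)}+\mathbb E_{\bar z\mid z}\ln\mathbb E_{h\sim p}e^{-\bar b\ell(h,\bar z)}.$$

This is the expected difference of the two areas for a single example and the prior $p$.

**Theorem 3.1.** *Let $\Psi$ be convex on an interval containing the values of $\ell_0$, and suppose that*
$$\Psi\big(\mathbb E_{h\sim p}\ell_0(h,z)\big)\le\Delta(p,z)\quad\text{for all }p,z.\tag{2}$$
*Then for every $\mu$ and $\pi$, with probability at least $1-\delta$, inequality (1) holds with*
$$\epsilon=(b+\bar b)\epsilon_n,\qquad \epsilon_n=\sqrt{\frac{\ln(2n/\delta)}{2n}}+\frac1n .$$

*Proof.* Since $-\bar b\le\Delta\le b$, we may replace $\Psi$ by $\max(\Psi,-\bar b)$. Jensen's inequality gives $\Psi(L(h))\le b$. By convexity, $\{\Psi\le b\}$ splits into at most $2n$ intervals $I_j$, on each of which $\Psi$ varies by at most $(b+\bar b)/n$. Let $Z_j$ and $\bar Z_j$ be the two partition functions restricted to $\mathcal H_j=\{L\in I_j\}$. We omit cells of prior measure zero.

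Pass from $Z_j$ to $\bar Z_j$ by replacing the terms $b\ell(h,z_i)$ with $\bar b\ell(h,\bar z_i)$, one at a time. At step $i$, let $p_i$ be the Gibbs measure on $\mathcal H_j$ formed from the other $n-1$ terms. It is independent of $(z_i,\bar z_i)$, and $\mathbb E_{p_i}L\in I_j$. By (2) and Jensen's inequality,

$$\mathbb E\ln\frac{Z_j}{\bar Z_j}=-\sum_i\mathbb E\,\Delta(p_i,z_i)\le-\sum_i\mathbb E\,\Psi(\mathbb E_{p_i}L)\le-n\inf_{I_j}\Psi .$$

Changing one pair $(z_i,\bar z_i)$ changes $\ln(Z_j/\bar Z_j)$ by at most $b+\bar b$. McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$,
$$e^{n\sup_{I_j}\Psi}Z_j\le e^{n\epsilon}\bar Z_j\quad\text{for all }j.$$
Sum over $j$ and divide by $Z_\beta(\mathbf z)$. ∎

Now suppose that the losses depend only on the prediction $h(x)$ and the label, and that the kernel depends only on the label. Then $\Delta=\Delta(p,y)$ is a function of a distribution $p$ of predictions and a label $y$. The largest convex function satisfying (2) for all such pairs is

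$$\Psi^*(\rho)=\inf\Big\{\sum_k\lambda_k\Delta(p_k,y_k):\ \sum_k\lambda_k\mathbb E_{p_k}\ell_0(\cdot,y_k)=\rho\Big\},$$

where $\lambda$ runs over finite probability vectors. No larger continuous function, convex or not, can be used.

**Proposition 3.2.** *Fix $b,\bar b$, a point $\rho$ in the domain of $\Psi^*$, and $\eta>0$. There are distributions and priors such that, in probability, $L(h)\to\rho$ for $h\sim G_\beta$, while $(A-\bar A)/n$ converges to a number at most $\Psi^*(\rho)+\eta$.*

*Proof.* Take a mixture within $\eta$ of the infimum. Let the input be $(k,j)$, with $k\sim\lambda$ and $j$ uniform on $\{1,\dots,n^3\}$, and let its label be $y_k$. The prior is a look-up table with independent entries $h(k,j)\sim p_k$.

With probability tending to one no input is repeated. Then $A-\bar A$ is a sum of $n$ independent bounded terms with mean $\sum_k\lambda_k\Delta(p_k,y_k)$. The posterior is a product measure which differs from the prior in at most $n$ entries, so $L(h)\to\rho$. ∎

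The bound in the introduction is a special case of Theorem 3.1.

**Corollary 3.3.** *Let $y\in\{\pm1\}$, let the random labels be uniform, and let $\bar\beta=\beta$. Suppose $\ell=\ell_0$ and $\ell(h,(x,y))+\ell(h,(x,-y))\le1$, as for the 0-1 and sigmoid losses. Then with probability at least $1-2\delta$ in the samples and $h\sim G_\beta$,*
$$L(h)\le\frac{A+(\beta/2-\bar A)+\ln(1/\delta)}{\beta/2}+4\epsilon_n .$$

*Proof.* Here $2\Delta=-\ln\mathbb E_pe^{-b\ell(h,(x,y))}+\ln\mathbb E_pe^{-b\ell(h,(x,-y))}$. The first term is nonnegative. By Jensen's inequality the second is at least $-b(1-\mathbb E_p\ell(h,z))$. So $\Psi(\rho)=-b(1-\rho)/2$ satisfies (2), and Lemma 2.1 (ii) applies. ∎

### 3.1 Calibration by rescaling

Let $\kappa$ be the relative entropy of Bernoulli variables. Maurer et al. (2026) multiply the term $\mathrm{KL}(G_\beta,\pi)$ in their bound on $\kappa(\mathbb E\hat L,\mathbb EL)$ by a factor $r$. It is the smallest factor for which the bound on random labels is at least $1/2$ at all temperatures of a finite grid. This rule can fail even with exact sampling.

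Take the 0-1 loss and a look-up table which is a fair coin on a fraction $m$ of the inputs and is correct elsewhere. At $\beta=bn$ put $a=1/(1+e^b)$. As $n\to\infty$, the training errors for true and random labels tend to $ma$ and $\frac12-m(\frac12-a)$. For both labelings $\mathrm{KL}/n\to m\kappa(a,\frac12)$.

The function $u\mapsto\kappa(\frac12-u,\frac12)$ is a power series in $u^2$ with nonnegative coefficients and no constant term. Hence $\kappa(\frac12-mu,\frac12)\le m^2\kappa(\frac12-u,\frac12)$, and $r\le m+o(1)$. As $b$ grows, the rescaled bound on true labels is therefore at most $m^2\ln2+o(1)$. The test error is $m/2$, and $m$ can be arbitrarily small.

Giving the wrong label a tiny prior probability makes every labeling realizable. On a fixed grid it changes these numbers arbitrarily little.

## 4 Bounds for wide networks

By Proposition 3.2, a better calibration must use some structure of the model. We use the approximate normality of the outputs of wide networks.

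From now on $\ell=\ell_0=(f_h(x)-y)^2$, which dominates the 0-1 loss for binary labels. We fix temperatures $0<T<\bar T$ and set $\beta=n/(2T)$ and $\bar\beta=n/(2\bar T)$. Small $T$ is the low-temperature regime. The model may change with $n$.

The randomized label $\bar y$ has bounded fourth moment and satisfies $\mathbb E[\bar y\mid x,y]=y$ and $\mathbb E(\bar y-y)^2=s$. One may add Gaussian noise. For binary labels one may instead flip each with probability $\alpha<1/2$ and divide by $1-2\alpha$.

**Definition 4.1.** A sequence of models is *asymptotically Gaussian* if

- $\mathbb Ey^4$ and $\sup_h\mathbb Ef_h(x)^4$ are bounded in $n$;
- for each $n$, the set $\{f_h\}$ is relatively compact in $L^2(\mu)$;
- for every $k$ and all sequences of hypotheses $h_{n,1},\dots,h_{n,k}$, every weak limit point of the laws of $(f_{h_{n,j}}(x))_{j\le k}$ is Gaussian, possibly degenerate.

The last condition concerns a random input and fixed hypotheses. Nothing is assumed about the dependence of $y$ on $x$.

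**Proposition 4.2.** *Let $x$ be standard Gaussian, let $\mathbb Ey^4$ be bounded, and let the parameter sets be compact. Consider fully connected networks of fixed depth. Suppose that the operator norms of all weight matrices, the Euclidean norm of the output weights, and $|\mathbb Ef_h|$ are uniformly bounded. The models are asymptotically Gaussian in either of the following cases.*

*(i) The activation is $C^2$ with bounded first and second derivatives, and $\sup_h\mathbb E\max_v|\partial f_h/\partial v|^4\to0$, where $v$ runs over the outputs of the hidden units.*

*(ii) There is one hidden ReLU layer, the norms of its weight vectors are bounded below, and the largest output weight tends to zero in absolute value, uniformly in $h$.*

The proof is in Appendix B.4. For example, take one hidden layer of width $N\asymp d\to\infty$ on $\mathbb R^d$, with weights $\mathcal N(0,1/d)$ and output weights $\mathcal N(0,1/N)$, and condition this prior on the stated bounds. All weights are trained. Linear predictors $\langle w(h),x\rangle$ with bounded $w(h)$ are also asymptotically Gaussian, whatever their parametrization.

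Define

$$\varphi_\chi(t,s)=\frac{\rho+s-\chi}{t+\chi}+\ln\Big(1+\frac\chi t\Big),\qquad
\Phi(\rho)=\frac12\min_{\chi\ge0}\big[\varphi_\chi(T,0)-\varphi_\chi(\bar T,s)\big].$$

The minimum is attained in $[0,\rho]$, as shown in the proof of Lemma B.4. The bracket is affine in $\rho$ with slope $(T+\chi)^{-1}-(\bar T+\chi)^{-1}$. So on bounded intervals $\Phi$ is Lipschitz and increases at a rate bounded away from zero.

**Theorem 4.3.**

*(i) For asymptotically Gaussian models and arbitrary priors, (1) holds with $\Psi=\Phi$ and some $\epsilon\to0$, with probability tending to one.*

*(ii) Suppose $f_h(x)=\langle w(h),x\rangle$, the pair $(x,y)$ is centered Gaussian, $L\le M$, and the added noise is independent and Gaussian. Then (1) holds with $\Psi=\Phi$ and $\epsilon=Cn^{-1/8}$, with probability at least $1-Cn^{-1/2}$. The constant depends only on $M,T,\bar T,s$.*

*(iii) For every $\rho\ge0$ there are models as in (ii) with $L\equiv\rho$ and $(A-\bar A)/n\to\Phi(\rho)$ in probability.*

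The proof is in Appendix B.4. Replacing one example at a time does not yield this function. We instead derive a differential inequality for the expected area as a function of temperature and noise, and integrate it along an optimal path.

By Lemma 2.1, a Gibbs draw satisfies $L(h)\le B(\bar T,s)+o(1)$ with probability tending to one, where

$$B(\bar T,s)=\sup\{\rho\ge0:\ \Phi(\rho)\le(A-\bar A)/n\},\qquad\sup\emptyset=0.$$

**Remark.** The gain from calibration can be large. For $\bar\beta=0$ the corresponding function is $\frac12\ln(1+\rho/T)$, which comes from the exact exponential moment of a Gaussian residual. In the model used to prove (iii), take $\rho=1$ and $T=\chi=0.05$. The uncalibrated bound tends to about $1336$, whereas $B(0.15,\,2.85)$ tends to the true error $1$.

### 4.1 Exactness of the bounds

Let $D(h,g)=\frac1{2n}\sum_i(f_h(x_i)-f_g(x_i))^2$ be the disagreement of two hypotheses on the training inputs. Call the posteriors *concentrated* if for every $\eta>0$ there is $c>0$ such that, with probability tending to one in $\mathbf z$,

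$$G_\beta^{\otimes2}\big\{|W-\mathbb E_{G_\beta^{\otimes2}}W|>\eta\big\}\le e^{-cn}\quad\text{for }W=\hat L(h,\mathbf z)\text{ and }W=D(h,g).$$

**Theorem 4.4.** *Let the models be asymptotically Gaussian and the posteriors concentrated. For every $\eta>0$ there are $\bar T>T$ and a finite set $S$ of noise levels such that, with probability tending to one in the samples and $h\sim G_\beta$,*
$$\Big|\min_{s\in S}B(\bar T,s)-L(h)\Big|\le\eta .$$
*The posteriors are concentrated if the posterior law of $(f_h(x_i))_{i\le n}$ satisfies a logarithmic Sobolev inequality with a constant independent of $n$ and $\mathbf z$. This is the case whenever $f_h$ is linear in $h$ and $\pi$ is log-concave.*

The proof is in Appendix B.5. Concentration is needed only for tightness. The bound remains valid without it.

### 4.2 Stability of the bounds

For probability measures $\nu,G$ and an event $E$, the data processing inequality gives

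$$\nu(E)\le\frac{\mathrm{KL}(\nu,G)+\ln2}{\ln(1/G(E))}.\tag{3}$$

At any fixed accuracy, the exceptional sets of hypotheses in Theorems 4.3 and 4.4 have exponentially small Gibbs probability. Validity and exactness therefore extend to a single draw from any sampler $\nu$ with $\mathrm{KL}(\nu,G_\beta)=o(n)$.

The training error curves are non-increasing. A left Riemann sum thus bounds $A$ from above and a right Riemann sum bounds $\bar A$ from below, which are the directions required. A sampler which overestimates training errors is safe for $A$ but not for $\bar A$.

## 5 Conclusion

Random labels calibrate the PAC-Bayesian bound rigorously when their area is subtracted from the complexity term. Look-up tables determine the optimal calibration, both for arbitrary data and for asymptotically Gaussian models. In the second case two training error curves recover the test error of a concentrated posterior.

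The exactness result is asymptotic, at fixed $\beta/n$, and concerns the square loss. For nonlinear networks, concentration is a hypothesis which we have not verified. The results do not certify the rescaled bounds reported for image data.

# Appendix

## A Table of notation

| Notation | Description | Section |
|---|---|---|
| $A,\bar A$ | areas for true and randomized labels | 2 |
| $T,\bar T,s$ | temperatures and noise variance | 4 |
| $\Phi,B$ | calibration function and resulting bound | 4 |
| $M$ | uniform upper bound on $L$ | 4, B |
| $\langle\cdot\rangle$ | average over independent Gibbs draws $h_1,h_2,\dots$ | B |
| $C,c$ | positive constants independent of $n$ and the dimension | B |

## B Proofs for Section 4

### B.1 Two general estimates

**Lemma B.1.** *Let $U_1,\dots,U_n\ge0$ be independent random functions with $\sup_h\mathbb EU_i(h)^2\le K$. Let $Z=\int e^{-\sum_iU_i}d\nu$ for a finite nonzero measure $\nu$. Then $\operatorname{Var}\ln Z\le Kn$ and $\mathbb E\langle U_i^2\rangle\le K$.*

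*Proof.* Let $Z^{(i)}$ and $\langle\cdot\rangle_i$ be formed without $U_i$. Jensen's inequality gives $0\le\ln Z^{(i)}-\ln Z\le\langle U_i\rangle_i$, so the first claim follows from the Efron–Stein inequality. Reweighting by the decreasing function $e^{-U_i}$ of $U_i$ lowers the mean of $U_i^2$. Hence $\langle U_i^2\rangle\le\langle U_i^2\rangle_i$, which gives the second. ∎

### B.2 Gaussian residuals

Let $u(h)$ be a vector in a finite-dimensional space, with $|u(h)|^2\le M$. Let
$$r_i(h)=u(h)\cdot g_i+\sqrt s\,\xi_i,$$
where the $g_i$ and $\xi_i$ are independent and standard Gaussian. For a finite nonzero measure $\nu$ put

$$\varphi(t,s)=-\frac2n\,\mathbb E\ln\int e^{-|r(h)|^2/2t}\,d\nu(h).$$

Here $t$ ranges over a compact subset of $(0,\infty)$ and $s$ over a bounded interval. Constants do not depend on $\nu$. Define

$$Q_{ab}=u(h_a)\cdot u(h_b)+s,\qquad q_{ab}=\frac{r(h_a)\cdot r(h_b)}n,\qquad J_a=\frac{r(h_a)\cdot\xi}{n\sqrt s}.$$

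Let $R,Q,e,q$ be the means under $\mathbb E\langle\cdot\rangle$ of $Q_{11},Q_{12},q_{11},q_{12}$. Set $\theta=1-(e-q)/t\le1$. Note that $0\le R-Q\le M$, and that $\mathbb E\langle q_{11}^2\rangle\le C$ by Lemma B.1.

Gaussian integration by parts in $r_i(h_1)$ gives

$$e=R-t^{-1}\mathbb E\langle Q_{11}q_{11}-Q_{12}q_{12}\rangle,\tag{4}$$
$$q=Q-t^{-1}\mathbb E\langle Q_{11}q_{12}+Q_{12}q_{11}-2Q_{12}q_{13}\rangle.\tag{5}$$

For $s>0$, a bounded nonrandom function $F$ of $h_1,\dots,h_k$, and $a\le k$, integration by parts in $\xi$ gives

$$\mathbb E\langle FJ_a\rangle=\mathbb E\Big\langle F\Big(1-\frac1t\sum_{l\le k}q_{al}+\frac kt\,q_{a,k+1}\Big)\Big\rangle.\tag{6}$$

In particular $\mathbb E\langle J_1\rangle=\theta$, and therefore

$$\partial_t\varphi=-e/t^2,\qquad\partial_s\varphi=\theta/t.\tag{7}$$

Thus $\varphi$ is $C$-Lipschitz, by continuity up to $s=0$. Let $\omega(t,s)=\mathbb E\langle|q_{11}-e|+|J_1-\theta|\rangle$.

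**Lemma B.2.** *For $s>0$ we have $e\ge R\theta^2+t(1-\theta)^2-C\omega$.*

*Proof.* Write $\approx$ for equality up to $C\omega$. Subtracting (5) from (4) and using (6),

$$t(1-\theta)=e-q=\mathbb E\langle(Q_{11}-Q_{12})J_1\rangle\approx(R-Q)\theta.\tag{8}$$

Hence $\theta\approx t/(t+R-Q)>0$. Next let

$$P=\mathbb E\langle Q_{12}(q_{12}-2q_{13}+q_{34})\rangle=\frac1n\,\mathbb E\big\|\langle u\otimes(r-\langle r\rangle)\rangle\big\|_F^2,$$

so that $0\le P\le C$. By (6) with $k=3$ and $k=2$,

$$\mathbb E\langle Q_{12}(J_3-2J_1)\rangle=\mathbb E\Big\langle Q_{12}\Big(-1+\frac{2q_{11}-q_{33}-q_{12}}t\Big)\Big\rangle+\frac{3P}t.$$

The left side is $\approx-Q\theta$, so $\mathbb E\langle Q_{12}q_{12}\rangle\approx Qq+3P$. Substitution in (4) yields

$$e\approx R\theta-(R-Q)q/t+3P/t.\tag{9}$$

Multiply by $\theta$, and use (8) and $q=e-t(1-\theta)$. This gives
$$e\approx R\theta^2+t(1-\theta)^2+3\theta P/t.$$
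The last term is at least $-C\omega$. ∎

**Lemma B.3.** *Over the stated ranges, $\iint\omega\,ds\,dt\le Cn^{-1/4}$.*

*Proof.* We recall a standard convexity argument. Let $F(\lambda)=\frac1n\ln\int e^{\lambda nW}d\nu'$, with random $W$ and $\nu'$, and let $\bar F=\mathbb EF$. Suppose that $\mathbb E|F-\bar F|\le Cn^{-1/2}$ and $|\bar F'|\le C$ on a neighborhood of a bounded interval $I$.

Since $\mathbb E\langle(W-\langle W\rangle)^2\rangle=\bar F''/n$, we have $\int_I\mathbb E\langle|W-\langle W\rangle|\rangle\le Cn^{-1/2}$. Comparing $F'=\langle W\rangle$ with difference quotients gives
$$\mathbb E|F'(\lambda)-\bar F'(\lambda)|\le\bar F'(\lambda+\eta)-\bar F'(\lambda-\eta)+\frac C{\eta\sqrt n}.$$
With $\eta$ of order $n^{-1/4}$ we conclude that $\int_I\mathbb E\langle|W-\mathbb E\langle W\rangle|\rangle\le Cn^{-1/4}$.

Apply this at fixed $s$, with $\lambda=-1/(2t)$ and $W=q_{11}$. Apply it again at fixed $t$, with $\sqrt s$ replaced by a real parameter $\sigma$, and with $\lambda=-\sigma/t$ and $W=(r-\sigma\xi)\cdot\xi/n$. In the second case $F=\frac1n\ln Z+\sigma^2|\xi|^2/(2tn)$. Lemma B.1 verifies the hypotheses in both cases. Finally $J_1=W/\sigma+|\xi|^2/n$, and the factor $1/\sigma$ is cancelled by $ds=2\sigma\,d\sigma$. ∎

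**Lemma B.4.** *If $0\le\rho\le|u|^2\le M$ holds $\nu$-almost everywhere, then*
$$\varphi(T,0)-\varphi(\bar T,s)\ge2\Phi(\rho)-Cn^{-1/8}.$$

*Proof.* The derivative in $\chi$ of the bracket defining $\Phi$ is
$$\frac{\rho+s-\chi}{(\bar T+\chi)^2}-\frac{\rho-\chi}{(T+\chi)^2}.$$
It is nonnegative for $\chi\ge\rho$. For $\chi<\rho$ it has the sign of the increasing function $1+\frac s{\rho-\chi}-\big(\frac{\bar T+\chi}{T+\chi}\big)^2$. So there is a minimizer $\chi\in[0,\rho]$. The derivative there is nonnegative, and it vanishes if $\chi>0$.

With this $\chi$ put $k=(\rho-\chi)/(T+\chi)^2$ and define the path
$$s(t)=k(t+\chi)^2-(\rho-\chi).$$
It is non-decreasing, with $s(T)=0$ and $s(\bar T)\le s$. The last inequality is an equality unless $\chi=0$.

Let $\Gamma(v,t,p)=(v+t)p^2-2p+1/t$. By (7) and Lemma B.2,
$$-\partial_t\varphi\ge\Gamma(R,t,\partial_s\varphi)-C\omega.$$
A direct calculation gives $\partial_s\varphi_\chi=1/(t+\chi)$ and $-\partial_t\varphi_\chi=\Gamma(\rho+s,t,\partial_s\varphi_\chi)$.

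For $w>0$ we have $R\ge\rho+s(t)$ at the point $(t,s(t)+w)$. Therefore

$$\frac d{dt}\varphi(t,s(t)+w)\le\max_p\big[ps'(t)-\Gamma(\rho+s(t),t,p)\big]+C\omega=\frac d{dt}\varphi_\chi(t,s(t))+C\omega.$$

The equality holds because the maximum is attained at
$$p=\frac{s'(t)+2}{2(\rho+s(t)+t)}=\frac1{t+\chi}.$$
Integrate over $t\in[T,\bar T]$ and average over $0<w<n^{-1/8}$. By Lemma B.3 and the Lipschitz property,
$$\varphi(\bar T,s(\bar T))-\varphi(T,0)\le\varphi_\chi(\bar T,s(\bar T))-\varphi_\chi(T,0)+Cn^{-1/8}.$$
If $s(\bar T)<s$, then $\chi=0$ and $\partial_s\varphi\le1/\bar T=\partial_s\varphi_0$ at $t=\bar T$. So we may replace $s(\bar T)$ by $s$. ∎

### B.3 Reduction to Gaussian residuals

For asymptotically Gaussian models let $r(h)=f_h(x)-y$. By compactness, projection onto a finite-dimensional subspace of $L^2(\mu)$ gives vectors $u(h)$ with $|u|^2\le M$ and
$$u(h)\cdot u(h')=\mathbb E\,r(h)r(h')+o(1)$$
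uniformly. For any such $u$ we call $\tilde r(h)=u(h)\cdot g$ a *Gaussian surrogate*. Then $u(h)\cdot g+\sqrt s\,\xi$ is a surrogate for the randomized labels.

**Lemma B.5.** *Let $U$ be a fixed positive semidefinite quadratic form on $\mathbb R^m$, and let $\nu_n$ be any finite nonzero measures on $\mathcal H^m$. With independent copies $r_i$ of $r$, put*
$$F(r)=\frac1n\,\mathbb E\ln\int\exp\Big(-\sum_iU(r_i(h_1),\dots,r_i(h_m))\Big)d\nu_n.$$
*Then $F(r)-F(\tilde r)\to0$.*

*Proof. Step 1: finitely many hypotheses suffice.* Let $r,r'$ be processes with bounded fourth moments. Let $d_k(r,r')$ be the supremum, over $j\le k$ and $\mathbf h_1,\dots,\mathbf h_j\in\mathcal H^m$, of
$$\big|\mathbb Ee^{-\sum_lU(r(\mathbf h_l))}-\mathbb Ee^{-\sum_lU(r'(\mathbf h_l))}\big|.$$
We claim that for $k\ge2$

$$|F(r)-F(r')|\le C/\ln k+C_k\,d_k(r,r').\tag{10}$$

Replace the examples one at a time. Each step compares two values of $\mathbb E\ln Y$, where $Y=\langle e^{-U}\rangle_i\in(0,1]$. Expand $-\ln Y=\sum_{j\ge1}(1-Y)^j/j$. The first $k$ terms differ in expectation by at most $C_kd_k$.

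The remainder is at most $k^{-1/2}$ on $\{Y\ge k^{-1/2}\}$. On the complement it is at most $-\ln Y\le2(\ln Y)^2/\ln k$. Since $\mathbb E(\ln Y)^2\le C$ by Jensen's inequality, (10) follows.

*Step 2: finitely many directions explain the label.* It suffices to prove convergence along an arbitrary nonprincipal ultrafilter. Along it, take the limits of the joint laws of $y$ and the $f_h$, with $h$ ranging over all sequences of hypotheses. Kolmogorov's extension theorem realizes these limits on one space, where $(f_h)$ is a Gaussian process. Second moments converge because fourth moments are bounded. Convergence for all sequences is the same as uniform convergence over hypotheses.

After enlarging the limit space, the conditional quantile transform writes $y$ as a function of $(f_h)$ and an independent uniform variable $V$. Fix $\eta>0$. By martingale convergence there are orthonormal $\gamma_1,\dots,\gamma_p$, each a finite linear combination of centered $f_h$, such that
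$$y'=\mathbb E[y\mid\gamma_1,\dots,\gamma_p,V]\quad\text{satisfies}\quad\|y-y'\|_2\le\eta.$$
Put $\zeta=(1,y',\gamma_1,\dots,\gamma_p)$ and $v(h)=(\mathbb Ef_h,-1,\mathbb Ef_h\gamma_1,\dots,\mathbb Ef_h\gamma_p)$. Then
$$f_h-y'=v(h)\cdot\zeta+g_h,\qquad g_h=f_h-\mathbb Ef_h-\sum_l\mathbb E[f_h\gamma_l]\gamma_l.$$
The centered Gaussian process $(g_h)$ is independent of $\zeta$.

At finite $n$, define $\gamma_l$, $v_n(h)$ and $g_h$ by the same formulas. Let $g_n$ be a finite-dimensional centered Gaussian process, independent of $\zeta$, whose covariance is that of $(g_h)$ up to a uniform $o(1)$. Set $r'(h)=v_n(h)\cdot\zeta+g_n(h)$.

The limit laws of $r'$ are those of $f_h-y'$, and in the limit its fourth moments are bounded independently of $\eta$. The function $e^{-\sum_lU}$ is Lipschitz, so $\lim d_k(r,r')\le C_k\eta$.

*Step 3: rotation of the sample.* Define $r''$ by replacing $\zeta$ in $r'$ with a centered Gaussian vector $\zeta'$ having the same matrix of second moments. Let $X,X'$ be the matrices whose $n$ rows are copies of $\zeta,\zeta'$. By polar decomposition there is an orthogonal $n\times n$ matrix $O=O(X,X')$ with
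$$\|OX-X'\|_F=\|(X^\top X)^{1/2}-(X'^\top X')^{1/2}\|_F.$$
By the law of large numbers, the expected square of this quantity is $o(n)$.

The energy $\sum_iU$ is the square of a seminorm of the $n\times m$ matrix of residuals, and it is invariant under $O$. The joint law of the $n$ copies of $g_n$ is also invariant under $O$. We may therefore replace $X$ by $OX$ in $F(r')$.

The energies $E',E''$ of the two systems then satisfy $|\sqrt{E'}-\sqrt{E''}|\le W$ uniformly, with $\mathbb EW^2=o(n)$. Jensen's inequality gives
$$\ln Z''-\ln Z'\le\big\langle2W\sqrt{E''}+W^2\big\rangle''.$$
The right side has expectation $o(n)$ by Lemma B.1 and the Cauchy–Schwarz inequality. By symmetry $F(r')-F(r'')\to0$.

*Step 4: conclusion.* The processes $r''$ and $\tilde r$ are centered Gaussian, and their covariances differ by at most $C\eta+o(1)$. Since $e^{-\sum_lU}$ has bounded second derivatives, Gaussian interpolation gives $\lim d_k(r'',\tilde r)\le C_k\eta$. Apply (10) twice, let $\eta\to0$, and then let $k\to\infty$. ∎

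### B.4 Proofs of Theorem 4.3 and Proposition 4.2

*Proof of Theorem 4.3.* Split $\mathcal H$ into cells $\{jw\le L<(j+1)w\}$. Let $Z_j,\bar Z_j$ be the restricted partition functions, again omitting null cells.

For (ii) take $w=n^{-1/8}$. Lemma B.4 gives
$$\mathbb E\ln(Z_j/\bar Z_j)\le-n\Phi(jw)+Cnw.$$
By Lemma B.1 and Chebyshev's inequality, all the $\ln Z_j$ and $\ln\bar Z_j$ are within $nw$ of their means, except with probability $C/(nw^3)\le Cn^{-1/2}$. Since $\Phi$ is Lipschitz, we then have $e^{n\Phi((j+1)w)}Z_j\le e^{Cnw}\bar Z_j$ for all $j$. Summing gives (1).

For (i) keep $w$ fixed. Lemma B.4 applies to the surrogate of each cell, with $\rho=jw-o(1)$. Lemma B.5, applied to both labelings, transfers the bound on $\mathbb E\ln(Z_j/\bar Z_j)$ at a cost of $o(n)$. The same argument gives (1) with $\epsilon=Cw$, with probability tending to one. Now let $w\to0$ sufficiently slowly.

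For (iii) let $\chi$ be the minimizer in $\Phi(\rho)$, and let $(x_0,\dots,x_N)$ be standard Gaussian. Put $y=\sqrt{\rho-\chi}\,x_0$, and let $\pi$ be uniform on the functions $f_j(x)=\sqrt\chi\,x_j$, $1\le j\le N$. Then $L\equiv\rho$. As $N\to\infty$ with $n$ fixed, the law of large numbers gives
$$Z_\beta(\mathbf z)\to\prod_{i=1}^n(1+\chi/T)^{-1/2}\exp\Big(-\frac{y_i^2}{2(T+\chi)}\Big).$$
This is the partition function of a look-up table with independent $\mathcal N(0,\chi)$ entries. If $N$ grows sufficiently fast with $n$, then $2A/n\to\varphi_\chi(T,0)$, and in the same way $2\bar A/n\to\varphi_\chi(\bar T,s)$. ∎

*Proof of Proposition 4.2.* The networks are uniformly Lipschitz with bounded means, so their fourth moments are bounded. Compactness follows from continuity in the parameters.

We use Theorem 2.2 of Chatterjee (2009). If $F$ is a $C^2$ function of a standard Gaussian vector and has a finite fourth moment, then its total variation distance from the normal law with the same mean and variance is at most
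$$\frac{2\sqrt5\,(\mathbb E|\nabla F|^4)^{1/4}(\mathbb E\|\nabla^2F\|_{op}^4)^{1/4}}{\operatorname{Var}F}.$$

In case (i) let $\psi$ be the activation. The Hessian of $f_h$ in $x$ is a sum, over the hidden layers, of matrices $K^\top\operatorname{diag}(\psi''\,\partial f_h/\partial v)K$. Here $K$ is the Jacobian of the preactivations, which has bounded norm. So the numerator above tends to zero for every fixed linear combination of networks. Every limit law of such a combination is thus normal or degenerate, and the Cramér–Wold device applies.

In case (ii) smooth the ReLU so that its derivative stays in $[0,1]$ and changes only on $[-\eta,\eta]$. Each preactivation lies in this interval with probability at most $C\eta$. By the Gaussian Poincaré inequality, the change in $f_h$ has variance at most $C\eta$. Apply (i) to the centered smoothed networks and let $\eta\to0$. ∎

### B.5 Proof of Theorem 4.4

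We use the notation of Section B.2 for the surrogate with $\nu=\pi$. Let $e_0,q_0,\theta_0$ be the values at $(T,0)$, which may depend on $n$. "With high probability" means with probability tending to one.

*Step 1: the surrogate is concentrated.* For $W=\hat L$ or $W=D$, and $|\lambda|\le\lambda_0=1/(4T)$, let $\Lambda(\lambda)=\frac1n\ln\langle e^{\lambda nW}\rangle$. This is a difference of two normalized log-partition functions on $\mathcal H^2$, with positive definite quadratic energies.

Let $\bar\Lambda$ be its expectation in the surrogate. By Lemmas B.1 and B.5, $\Lambda(\lambda)-\bar\Lambda(\lambda)\to0$ in probability, in both the original model and the surrogate. Lemma B.1 also gives $|\bar\Lambda'|\le C$. In particular, with high probability,

$$\langle W\rangle\le\Lambda(\lambda_0)/\lambda_0\le C.\tag{11}$$

Fix $\varepsilon>0$. In the original model, concentration and Hölder's inequality give, with high probability and for $0<\lambda\le\lambda_0/2$,
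$$\big\langle e^{\pm\lambda n(W-\langle W\rangle)}\big\rangle\le e^{\lambda\varepsilon n}+e^{C\lambda n-cn/2}.$$
For a sufficiently small $\lambda>0$ it follows that $\bar\Lambda(\lambda)+\bar\Lambda(-\lambda)\le2\lambda\varepsilon+o(1)$.

By convexity both numbers $\bar\Lambda(\pm\lambda)\mp\lambda\bar\Lambda'(0)$ are nonnegative, so each obeys this bound. Chernoff's inequality now shows that in the surrogate, with high probability,

$$G_\beta^{\otimes2}\{|W-\mathbb E\langle W\rangle|>4\varepsilon\}\le2e^{-\lambda\varepsilon n}.\tag{12}$$

*Step 2: concentration persists nearby.* Call a set $\mathcal H'$ *$\gamma$-typical* if restricting $\pi$ to it raises $\varphi(T,0)$ by at most $\gamma$. We claim that for every $\varepsilon>0$ there is $\gamma>0$ with the following property. For large $n$, every $\gamma$-typical set, $t\in[T,T+\gamma]$ and $s\in[0,\gamma^2]$, the restricted surrogate posterior $G'$ at $(t,s)$ satisfies

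$$\mathbb E\langle|q_{11}-e_0|+|q_{12}-q_0|\rangle'\le\varepsilon.\tag{13}$$

Indeed, with $G_\beta$ and $Z$ referring to the full surrogate at $(T,0)$,
$$\mathrm{KL}(G',G_\beta)=\Big\langle\frac{|r-\sqrt s\,\xi|^2}{2T}-\frac{|r|^2}{2t}\Big\rangle'+\ln Z-\ln Z'.$$
Its expectation is at most $C\gamma n$, by Lemma B.1, typicality and the Lipschitz property of $\varphi$.

By (3), the exceptional events in (12) therefore have expected $G'^{\otimes2}$-probability at most $C\gamma/(\lambda\varepsilon)+o(1)$. Now $q_{12}=(q_{11}+q_{22})/2-D$, the noise changes each $q_{ab}$ by $O(\gamma)$ in mean, and all second moments are bounded. This proves (13), after decreasing $\varepsilon$ in (12) and then $\gamma$.

*Step 3: the value of the test error.* Split $\mathcal H$ into cells on which $L$ varies by at most $\varepsilon$. Their number is bounded, so by Lemma B.1 at least one is $\gamma$-typical for large $n$. On a typical cell, substitute (13) into (4) and (5) at $(T,0)$. This gives
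$$T(1-\theta_0)=(R-Q)\theta_0+O(\varepsilon),\qquad e_0=R\theta_0-(R-Q)q_0/T+O(\varepsilon).$$
The first relation implies $\theta_0\ge T/(2(T+M))$ for large $n$. Together they give $R=L^*+O(\varepsilon)$, where
$$L^*=\frac{e_0-T(1-\theta_0)^2}{\theta_0^2}=\frac{T(1-\theta_0)}{\theta_0}+\frac{q_0}{\theta_0^2}.$$

In the original model, Lemmas B.1 and B.5 show that each atypical cell has posterior mass at most $e^{-\gamma n/4}$ with high probability. Hence $L(h)-L^*\to0$ in probability.

*Step 4: the value of the bound.* Put $p_0=\theta_0/T$. Then $e_0/T^2=\Gamma(L^*,T,p_0)$, with $\Gamma$ as in Lemma B.4. Take $\bar T=T+\tau$ and $s=a\tau$, with $a\ge0$ bounded. By (7) and (13), applied to all of $\mathcal H$,
$$\varphi(T,0)-\varphi(\bar T,s)=\tau\big[\Gamma(L^*,T,p_0)-ap_0\big]+o(\tau).$$
The remainder is uniform in $a$, and is understood with $n\to\infty$ first and then $\tau\to0$. Expanding the definition of $\Phi$ gives
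$$2\Phi(L^*+\eta)=\tau\min_p\big[\Gamma(L^*+\eta,T,p)-ap\big]+O(\tau^2),$$
where $p$ ranges over $[1/(T+L^*+\eta),\,1/T]$.

The number $a^*=2(L^*+T)p_0-2=2q_0/(T\theta_0)$ lies in a fixed interval $[0,C]$. For $a=a^*$, the second bracket exceeds the first by
$$(L^*+T)(p-p_0)^2+\eta p^2\ge c\eta.$$
A sufficiently fine finite grid in $[0,C]$, independent of $n$, thus contains an $a$ for which the excess is at least $c\eta/2$. Choose $\tau$ small enough to absorb the remainders, and let $S$ be $\tau$ times this grid.

By Lemmas B.1 and B.5, $2(A-\bar A)/n-[\varphi(T,0)-\varphi(\bar T,s)]\to0$ in probability for each $s\in S$. So with high probability $\Phi(L^*+\eta)>(A-\bar A)/n$ for some $s\in S$, which gives $\min_SB\le L^*+\eta$. Theorem 4.3 gives $\min_SB\ge L(h)-o(1)$. Together with Step 3, and after halving $\eta$, this proves the first assertion.

*Step 5: the sufficient conditions.* A logarithmic Sobolev inequality tensorizes and implies Gaussian concentration of Lipschitz functions (Bakry et al., 2014). For both choices of $W$, the function $\sqrt{nW}$ is $1$-Lipschitz in the two vectors of training predictions. With (11), whose proof did not use concentration, this shows that the posteriors are concentrated.

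If $f_h$ is linear in $h$ and $\pi$ is log-concave, the vector $\mathbf f$ of predictions has a log-concave prior law. The posterior multiplies this law by $e^{-|\mathbf f-\mathbf y|^2/2T}$. By the Bakry–Émery criterion it satisfies a logarithmic Sobolev inequality with a constant depending only on $T$. ∎
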